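# When Near-Orthogonal Slopes Disentangle a Deep Generative Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonality of the Jacobian columns is a standard criterion for disentanglement in Deep Generative Networks (DGNs). We study what it implies when it holds everywhere but only up to a tolerance $\delta$. Suppose that uniform factors are mixed nearly isometrically, and that a DGN matches the data manifold and, up to $\delta$ per dimension, the log-likelihood. We prove that the DGN recovers the factors with average error $O(\sqrt\delta+\gamma)$, where $\gamma$ is the largest jump of a column's log-length between adjacent regions. The bound is global, free of the dimension and of the architecture, and optimal in both parameters. Continuously differentiable activations give $\gamma=0$. For ReLU networks with unrestricted jumps we prove the opposite. Every smooth generator, however entangled, is approximated in both samples and likelihoods by a finite injective ReLU network that is near-orthogonal on every region.

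## 1 Introduction

A DGN is disentangled when each latent coordinate controls one factor of variation of the data. A common way to seek this property is to make the columns of the Jacobian orthogonal. Variational autoencoders do so implicitly (Rolinek et al., 2019), GAN regularizers do so explicitly (Wei et al., 2021), and independent mechanism analysis takes it as a principle (Gresele et al., 2021; Ghosh et al., 2023).

For continuous piecewise affine (CPA) networks, Balestriero, Paris and Baraniuk (2020) identified near-orthogonality of every per-region slope as a necessary condition for disentanglement. They left open what must be added to make it sufficient. We show that the missing ingredient is a relation between *adjacent* regions. We make three contributions.

**[C1]** We give a *sufficient condition for disentanglement* on nearly isometric data, with a dimension-free error bound (Section 3.2) whose rates are optimal (Section 3.3). To our knowledge this is the first global guarantee for a model that is only approximately orthogonal and has no bound on its distortion or curvature.

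**[C2]** For *arbitrary geometry*, we prove a local maximum principle for the disentanglement error (Section 4.1). We also show that near-orthogonal generators with small jumps cannot imitate a non-orthogonal one (Section 4.2).

**[C3]** We prove that *finite ReLU networks that are near-orthogonal on every region can imitate every smooth generator* (Section 5.1). Smooth generators can do the same for all pairs of columns but one. Consequently, approximate per-region tests of cosines and likelihoods cannot certify disentanglement (Section 5.2).

## 2 Background

**Generators.** The latent vector is uniform on $\mathcal Z=[0,1]^S$, with $S\ge2$. A *generator* is an injective map $F:\mathcal Z\to\mathbb R^D$ of one of two types:

- $C^1$ on the closed cube, with full-rank Jacobian $J_F$;
- CPA, that is, $F(z)=A_\omega z+b_\omega$ on each of finitely many closed full-dimensional polytopes $\omega$ that partition $\mathcal Z$.

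Every CPA map is computed exactly by a finite ReLU network (Arora et al., 2018). A *slope of $F$ at $z$* is $J_F(z)$ in the first case, and any $A_\omega$ with $z\in\omega$ in the second.

**Three Statistics.** The volume factor of a slope $A$ is $v(A)=\sqrt{\det A^TA}$. The density on the generated manifold is $p_F(F(z))=1/v(A)$ almost everywhere.

Let $C(A)$ be the matrix of cosines between the columns of $A$. We call $F$ *$\delta$-orthogonal* if $\|C(A)-I\|_2\le\delta$ for every slope. Table 1 of Balestriero et al. (2020) reports this norm over sampled regions.

The *jump* of $F$ is
$$\gamma=\max\Big\{\Big|\log\frac{\|Ae_i\|}{\|A'e_i\|}\Big| :\ 1\le i\le S,\ A,A'\text{ slopes of }F\text{ at a common point}\Big\}.$$
It is zero for a $C^1$ generator.

**Identifiability.** Let $G$ generate the data and let $F$ be a model with the same image. Then $G^{-1}\circ F$ maps learned factors to true factors. The model is disentangled if this map is a *symmetry of the cube*, meaning a permutation of the coordinates combined with reflections $z_i\mapsto1-z_i$. Matching the distribution does not force this (Hyvärinen and Pajunen, 1999; Locatello et al., 2019).

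Identifiability is known when the model is restricted to local isometries (Horan et al., 2021) or to conformal maps (Buchholz et al., 2022). It is known approximately when the model is close to an isometry (Buchholz and Schölkopf, 2024). Orthogonality is much weaker, since it leaves all $S$ column lengths free. For exactly orthogonal maps, Buchholz et al. (2022) exclude analytic one-parameter deformations that are trivial near the boundary, and Simon et al. (2026) argue for identifiability. Our concern is approximate orthogonality, which is all that training provides.

## 3 A Sufficient Condition for Disentanglement

### 3.1 Diagonal Curves

The density fixes the volume of the parallelepiped spanned by the columns of a slope, but not its side lengths. We remove this freedom by moving along each latent axis at a speed inversely proportional to the length of its column. The speed of the output is then controlled by the density alone.

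**Lemma 1.** *Let $F$ be a $\delta$-orthogonal generator on a box, with $\delta<1$ and jump $\gamma$. Put $\kappa^2=e^{2\gamma^2}(1+\delta)/(1-\delta)$. There are continuous positive functions $\mu_1,\dots,\mu_S$ with $\prod_i\mu_i=1$ such that the following holds. Along any Lipschitz curve with $|\dot z_i|=\mu_i(z)$ for all $i$, at almost every time,*
$$\Big\|\frac{d}{dt}F(z(t))\Big\|\le\sqrt S\,\kappa\,v(A)^{1/S}\tag{1}$$
*for some slope $A$ at $z(t)$.* (Proof in Appendix A.1.)

We call a solution of $\dot z_i=s_i\mu_i(z)$, with $s\in\{\pm1\}^S$, a *diagonal curve with signs $s$*. By Peano's theorem, one starts from every interior point.

### 3.2 Global Recovery of the Factors

**Theorem 1.** *Let $F$ and $G$ be generators of the same type with the same image, and let $\Lambda=\operatorname{diag}(a_1,\dots,a_S)$ with $0<a_i\le a$. Assume that*

1. *every slope $B$ of $G$ satisfies $e^{-\delta}\|\Lambda u\|\le\|Bu\|\le e^{\delta}\|\Lambda u\|$ for all $u$;*
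2. *$\log p_F\ge\log p_G-S\delta$ almost everywhere on the image;*
3. *$F$ is $\delta$-orthogonal and has jump $\gamma$.*

*Then there is a symmetry $\pi$ of the cube such that $h=G^{-1}\circ F\circ\pi$ satisfies*
$$\max_{z\in\mathcal Z}\ \frac1S\sum_{i=1}^S a_i\,|h_i(z)-z_i|\ \le\ 11\,a\sqrt{\delta+\gamma^2}.\tag{2}$$
(Proof in Appendix A.2.)

Only the *data* are assumed nearly isometric. The hypotheses put no bound on the Lipschitz constant, condition number or curvature of the model. No labels are used, and $F$ is not assumed close to $G$. For a $C^1$ model the error is at most $11a\sqrt\delta$, whatever its width, depth or weights.

The proof follows a diagonal curve from the point of largest error, reflecting it off the walls of the cube. Any deviation from constant speed would make the error still larger, so the error of each factor is nearly constant along the curve. But the error of a factor is zero whenever the curve meets one of that factor's walls.

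### 3.3 Application: A Five-Region DGN and the Optimal Rates

Fix $0<r<1/2$. The square with vertices
$$(r,0),\quad(1,r),\quad(1-r,1),\quad(0,1-r)$$
cuts $[0,1]^2$ into five regions. Let $P_r$ fix the four corners, replace $r$ by $1-r$ in these four vertices, and be affine on each region. This is the "rotating squares" mechanism of Grima and Evans (2000).

On the corner triangles the slope of $P_r$ is $\operatorname{diag}(\lambda,1/\lambda)$, with $\lambda=((1-r)/r)^{\pm1}$. On the inner square it is a rotation. Hence $P_r$ is exactly orthogonal and preserves the uniform distribution exactly. Yet for $r=1-1/\sqrt2$ it rotates more than 58% of the mass by $45^\circ$. The jump therefore cannot be omitted from (2).

**Proposition 1.** *Let $G$ be the identity and $a_i=a=1$. There is an absolute $c>0$ such that, for every $S\ge2$ and $0<\epsilon<c$, the hypotheses of Theorem 1 are met by*

- *a CPA generator with $\delta=0$ and $\gamma=\epsilon$, and*
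- *a $C^1$ generator with $\delta=\epsilon^2$ and $\gamma=0$,*

*for each of which the left side of (2) is at least $c\epsilon$, for every $\pi$.* (Proof in Appendix A.3.)

## 4 Generators with Arbitrary Geometry

### 4.1 A Local Maximum Principle

The first hypothesis of Theorem 1 cannot simply be replaced by orthogonality of $G$.

**Proposition 2.** *There are two smooth, exactly orthogonal generators with the same output distribution that do not differ by a symmetry of the cube.* (Proof in Appendix A.4.)

For general $G$ we therefore prove a local statement, which has a linear rate.

**Theorem 2.** *Let $G$ be a $C^2$ generator with orthogonal columns. There are $\ell,K>0$, depending only on $G$, with the following property. Let $F$ be a $\delta$-orthogonal $C^1$ generator with the same image, where $\delta\le1/2$ and $\log p_F\ge\log p_G-S\delta$. Then, on every axis-parallel cube $R\subset\mathcal Z$ of side at most $\ell$, the map $h=G^{-1}\circ F$ satisfies*
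$$\max_R\|h-\mathrm{id}\|\le K\Big(\delta+\max_{\partial R}\|h-\mathrm{id}\|\Big).$$
(Proof in Appendix A.5.)

In particular, a model that is correct on the walls of one fixed finite grid is correct everywhere up to $K\delta$.

### 4.2 Orthogonality Survives Uniform Limits

**Definition 1.** A generator $F$ *$\delta$-imitates* a $C^1$ generator $H$ if, for every $z$ and every slope $A$ of $F$ at $z$,
$$\|F(z)-H(z)\|\le\delta,\qquad|\log v(A)-\log v(J_H(z))|\le\delta .$$

Thus each latent vector gives nearly the same sample with nearly the same log-likelihood. The slopes of $F$ need not be close to those of $H$.

**Theorem 3.** *Let $H$ be a $C^1$ generator whose columns fail to be orthogonal at some point. There is $c>0$ such that no $\delta$-orthogonal generator with $\delta+\gamma\le c$ $\delta$-imitates $H$.* (Proof in Appendix A.6.)

## 5 Near-Orthogonal ReLU Generators

### 5.1 Every Generator Can Be Imitated

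Once the jump is unrestricted, the obstruction of Theorem 3 disappears for every $H$.

**Theorem 4.** *Let $H$ be any $C^1$ generator, with $D\ge S\ge2$, and let $\delta>0$.*

*(a) Some $\delta$-orthogonal CPA generator $\delta$-imitates $H$.*

*(b) Some $C^1$ generator $\delta$-imitates $H$ and has, at every point, cosines of absolute value at most $\delta$ between all pairs of distinct columns except the pair $(1,2)$.*

(Proof in Appendices A.7–A.9.)

Part (b) shows that Theorem 3 needs all $\binom S2$ orthogonality conditions.

The construction uses convex integration (Nash, 1954; Gromov, 1986). It ends with a laminate of the kind used to model twinned crystals (Ball and James, 1987; Müller and Šverák, 1999). The usual schemes nest many laminates, and so need infinitely many regions or leave an exceptional set. We avoid both by first using smooth oscillations to move the whole defect into one pair of columns. A single laminate then removes it.

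### 5.2 Application: On the Limits of Per-Region Criteria

**Corollary 1.** *Let $G$ be a CPA generator all of whose slopes satisfy $B^TB=\Lambda^2$, with $\Lambda$ diagonal. Let $\phi$ be any smooth volume-preserving diffeomorphism of $\mathcal Z$ that is the identity near the boundary. For every $\delta>0$ there is a $\delta$-orthogonal CPA generator $F$ with the same image as $G$ such that*
$$|\log p_F-\log p_G|\le\delta\ \text{ almost everywhere},\qquad\|G^{-1}\circ F-\phi\|_\infty\le\delta .$$
(Proof in Appendix A.9.)

Such maps $\phi$ are $L^1$-dense among all measure-preserving maps of the cube (Brenier and Gangbo, 2003). Hence every way of entangling the factors is compatible with near-orthogonal slopes and near-perfect likelihood on all regions. The principal angles between adjacent regions, studied by Balestriero et al. (2020), do not detect the problem either: they all vanish when $G$ is affine. By Theorem 1, the jump does detect it.

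Our results have two limitations. We give no bound on the size of the networks in Theorem 4. Also, the hypotheses of Theorems 1–3 are uniform, so a random sample of regions does not certify them.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

We first choose continuous positive functions $\ell_i$ such that $|\log(\|Ae_i\|/\ell_i(z))|\le\gamma$ for every slope $A$ at $z$. In the $C^1$ case, take $\ell_i=\|\partial_iF\|$. In the CPA case, let $\log\ell_i(z)$ be the average of $\log\|\partial_iF\|$ over the part of the box within distance $r$ of $z$. Take $r$ smaller than the distance between any two disjoint regions. If $z\in\omega$, only regions that meet $\omega$ enter the average, which gives the bound.

Set $\mu_i=(\prod_k\ell_k)^{1/S}/\ell_i$. At almost every time, $\frac d{dt}F(z)=A\dot z$ for some slope $A$ at $z(t)$. In the CPA case this holds because $F(z(t))$ and $A_\omega z(t)+b_\omega$ agree on $\{t:z(t)\in\omega\}$, so their derivatives agree almost everywhere on that set.

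Write $\lambda_i=\|Ae_i\|$ and $r_i=\log(\lambda_i/\ell_i)\in[-\gamma,\gamma]$, and let $\bar r$ be the mean of the $r_i$. Then
$$\|A\dot z\|^2\le(1+\delta)\sum_i\lambda_i^2\mu_i^2=(1+\delta)\Big(\prod_k\lambda_k\Big)^{2/S}\sum_ie^{2(r_i-\bar r)}.$$
By Hoeffding's lemma, the last sum is at most $Se^{2\gamma^2}$. Finally,
$$v(A)^2=\det C(A)\prod_k\lambda_k^2\ge(1-\delta)^S\prod_k\lambda_k^2 .$$
Together these give (1). ∎

### A.2 Proof of Theorem 1

Put $\Delta=\delta+\gamma^2$. We may assume $\Delta\le1/121$, since otherwise (2) is trivial.

**Step 1: facets are mapped to facets.** The map $h=G^{-1}\circ F$ is a homeomorphism of $\mathcal Z$. It and its inverse are both $C^1$ or both CPA.

Fix $z_0\in\partial\mathcal Z$, and let $\Lambda_0$ be the diagonal matrix of column lengths of one slope of $F$ at $z_0$. The map $\tilde h=\Lambda\circ h\circ\Lambda_0^{-1}$ sends a box onto a box. We have
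$$e^{2\gamma+2\delta}\sqrt{(1+\delta)/(1-\delta)}<1.3 .$$
Hence, near $\Lambda_0z_0$, all singular values of the slopes of $\tilde h$ lie in an interval $[l,L]$ with $L/l<\sqrt2$. Integrating $\tilde h$ and its inverse along segments shows that $\tilde h$ multiplies nearby distances by factors in $[l,L]$.

At a boundary point $y_0$ of a box, consider
$$\limsup_{y\to y_0}\frac{\operatorname{dist}(y,\text{boundary})}{\|y-y_0\|},$$
with $y$ ranging over the box. It equals $1$ if $y_0$ lies in exactly one facet, and is at most $1/\sqrt2$ otherwise. The map $\tilde h$ changes it by a factor between $l/L$ and $L/l$. So $z_0$ lies in exactly one facet if and only if $h(z_0)$ does.

It follows that $h$ permutes the open facets. It also preserves opposite pairs, because these are the only pairs with disjoint closures. After replacing $F$ by $F\circ\pi$ for a suitable symmetry $\pi$, the map $h$ preserves every facet.

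**Step 2: a reflected diagonal curve.** Precompose $F$ and $G$ with $\Lambda^{-1}$, so that $h$ acts on $\mathcal B=\prod_i[0,a_i]$. Cosines and jumps do not change. Hypotheses 1 and 2 now give $\|Bu\|\ge e^{-\delta}\|u\|$ for every slope $B$ of $G$, and $v(A)\le e^{2S\delta}$ for every slope $A$ of $F$.

Let $m=\max_z\|z-h(z)\|_1$ be attained at $z^*$. We must show that $m/S\le11a\sqrt\Delta$. Choose signs $s_i^*$ with $s_i^*(z_i^*-h_i(z^*))\ge0$.

Let $f:\mathbb R^S\to\mathcal B$ be the folding map, whose $i$-th coordinate is even, $2a_i$-periodic, and the identity on $[0,a_i]$. By Peano's theorem, the system
$$\dot y_i=s_i^*\mu_i(f(y)),\qquad y(0)=z^*$$
has a solution on $[0,2a]$. The curve $z=f(y)$ satisfies $\dot z_i=s_i(t)\mu_i(z)$. The sign $s_i(t)$ changes finitely often, and only when $z_i\in\{0,a_i\}$.

Put $x=h(z)$ and $\nu_i=s_i\dot x_i$. Since $G(x)=F(z)$, Lemma 1 gives, almost everywhere,
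$$\sum_i\nu_i^2\le S\kappa^2e^{6\delta}\le Se^{8.01\Delta}\le S(1+2\varepsilon),\qquad\varepsilon:=4.2\,\Delta.\tag{3}$$

Let $w_i=s_i(z_i-x_i)$. By Step 1, $w_i$ vanishes whenever $z_i\in\{0,a_i\}$. It is therefore Lipschitz in $t$, with $\dot w_i=\mu_i-\nu_i$. Moreover $\sum_iw_i(0)=m\ge\sum_iw_i(2a)$, so
$$\int_0^{2a}\sum_i(\mu_i-\nu_i)\,dt\le0.\tag{4}$$

**Step 3: both speeds are close to one.** Since $\prod_i\mu_i=1$, the AM–GM inequality gives $\sum_i\sqrt{\mu_i}\ge S$. Hence
$$\sum_i(\mu_i-1)\ge\sum_i(\sqrt{\mu_i}-1)^2.$$
By (3),
$$\sum_i(1-\nu_i)=\tfrac12\sum_i(1-\nu_i)^2+\tfrac12\Big(S-\sum_i\nu_i^2\Big)\ge\tfrac12\sum_i(1-\nu_i)^2-S\varepsilon .$$
Write $\langle\cdot\rangle$ for the average over $i$ and $t\in[0,2a]$. Adding the two inequalities and using (4),
$$\langle(\sqrt\mu-1)^2\rangle+\tfrac12\langle(1-\nu)^2\rangle\le\varepsilon.\tag{5}$$

**Step 4: conclusion.** We claim that for every $i$,
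$$w_i(0)\le\int_0^{2a}\big(|\mu_i-1|+|\nu_i-1|\big)\,dt .$$
If $z_i$ reaches $0$ or $a_i$, then $w_i$ vanishes at that time and the claim follows. Otherwise $z_i$ is monotone, so $\int\mu_i\le a$. Then $\int|\mu_i-1|\ge a\ge w_i(0)$.

Now $|\mu-1|\le2|\sqrt\mu-1|+(\sqrt\mu-1)^2$. By Cauchy–Schwarz and (5),
$$\frac mS\le2a\big(\sqrt{6\varepsilon}+\varepsilon\big)\le2a\Big(\sqrt{25.2}+\frac{4.2}{11}\Big)\sqrt\Delta\le11a\sqrt\Delta .\qquad∎$$

### A.3 Proof of Proposition 1

The map $P_r$ has $\delta=0$ and $\gamma=2\log((1-r)/r)$. Its slope on the triangle at the origin shows that, for $r$ near $1/2$, it displaces each coordinate by at least a constant times $\gamma$ on average.

For the second example, let $\varphi_t$ be the flow of
$$V(z)=(\sin\pi z_1\cos\pi z_2,\ -\cos\pi z_1\sin\pi z_2).$$
This field is divergence-free and tangent to the sides of the square, so $\varphi_t$ preserves the uniform distribution. Since $\partial_2V_1+\partial_1V_2=0$, the cosine between the columns of $J_{\varphi_t}$ is $O(t^2)$. The mean displacement of each coordinate is of order $t$. Take $t$ to be a small constant multiple of $\epsilon$.

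In dimension $S$, apply either map to $\lfloor S/2\rfloor$ disjoint pairs of coordinates. This changes neither $\delta$ nor $\gamma$, and it moves at least two thirds of the coordinates. A symmetry of the cube cannot help, because any coordinate that it alters acquires mean error at least $1/3-O(\epsilon)$. ∎

### A.4 Proof of Proposition 2

Let $h=\varphi_t$ be the flow from A.3, with $t>0$ small. It commutes with the reflections in the sides of the square. Hence $\partial_2h_1$ and $\partial_1h_2$ vanish on the whole boundary. They also vanish at $t=0$. Dividing these analytic functions by $t\sin\pi z_1\sin\pi z_2$ gives
$$\partial_2h_1=-\pi t\sin\pi z_1\sin\pi z_2\,(1+O(t)),\qquad\partial_1h_2=\pi t\sin\pi z_1\sin\pi z_2\,(1+O(t)),$$
where both factors $1+O(t)$ are smooth. Therefore
$$\alpha=-\frac{\partial_1h_2\,\partial_2h_2}{\partial_1h_1\,\partial_2h_1}$$
extends to a smooth positive function on the closed square.

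Every smooth Riemannian metric on the square is induced by a smooth Euclidean embedding (Nash, 1956). Choose $G$ with $J_G^TJ_G=\operatorname{diag}(\alpha\circ h^{-1},1)$. Then $G$ and $G\circ h$ both have orthogonal columns. They have the same output distribution because $h$ preserves area. For $S>2$, append the remaining coordinates unchanged. ∎

### A.5 Proof of Theorem 2

Let $a_i(z)=\|\partial_iG(z)\|$. These are positive $C^1$ functions, and $v(J_G)=\prod_ia_i$. Below, $K'$ denotes constants that depend only on $G$.

Let $m$ and $m_\partial$ be the maxima of $\sum_ia_i(z)|z_i-h_i(z)|$ over $R$ and over $\partial R$. We may assume that $m$ is attained at an interior point $z^*$. Choose signs with $s_i(z_i^*-h_i(z^*))\ge0$, and follow a diagonal curve with these signs from $z^*$ until it meets $\partial R$. Every coordinate is monotone, so $\int\sum_i\mu_i\,dt\le S\ell$.

Put $x=h(z)$, so that $\|x-z\|\le K'm$. We apply in turn orthogonality of $G$ with Cauchy–Schwarz, Lemma 1 with the density hypothesis, and AM–GM:
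$$\begin{aligned}\sum_ia_i(z)|\dot x_i|&\le(1+K'm)\sqrt S\,\Big\|\frac d{dt}F(z)\Big\|\\&\le(1+K'(m+\delta))\,S\Big(\prod_ia_i(z)\Big)^{1/S}\\&\le(1+K'(m+\delta))\sum_ia_i(z)\mu_i .\end{aligned}$$
The function $w=\sum_is_ia_i(z)(z_i-x_i)$ therefore satisfies $\dot w\ge-K'(m+\delta)\sum_i\mu_i$. It starts at $m$ and ends at a value at most $m_\partial$. Thus
$$m\le m_\partial+K'S\ell\,(m+\delta).$$
Choosing $\ell$ with $K'S\ell\le1/2$ gives $m\le2m_\partial+\delta$. ∎

### A.6 Proof of Theorem 3

Choose an interior point $z_0$ where the columns of $J_H$ are not orthogonal. We first find $u\in\mathbb R^D$ with
$$\|u\|^2=S,\qquad\prod_i|\langle u,\partial_iH(z_0)\rangle|>v(J_H(z_0)).\tag{6}$$
This follows from the polarization inequality of Martínez and Ortega-Moreno (2026), but the following direct argument suffices.

By Gram–Schmidt, $\partial_iH(z_0)=\sum_{k\le i}r_{ki}u_k$, where the $u_k$ are orthonormal, $r_{ii}>0$ and $\prod_ir_{ii}=v(J_H(z_0))$. Take $u=\sum_k\epsilon_ku_k$ with signs $\epsilon_k$ chosen as follows. Let $i_0$ be the first column that is not orthogonal to its predecessors. Choose the earlier signs so that $\sum_{k<i_0}\epsilon_kr_{ki_0}\ne0$. For $i\ge i_0$, choose $\epsilon_i$ so that $\epsilon_i\sum_{k<i}\epsilon_kr_{ki}\ge0$. Then $|\langle u,\partial_iH(z_0)\rangle|\ge r_{ii}$ for all $i$, strictly for $i=i_0$. This proves (6).

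Put $q_i=\langle u,\partial_iH\rangle$. On a small closed cube centered at $z_0$, each $q_i$ has a constant sign $s_i$ and is bounded away from zero. Moreover $(\prod_i|q_i|)^{1/S}\ge\rho\,v(J_H)^{1/S}$ there, for some $\rho>1$.

Suppose that $F$ is $\delta$-orthogonal and $\delta$-imitates $H$. Follow a diagonal curve of $F$ with signs $s$ from $z_0$ to the boundary of this cube. By AM–GM and Lemma 1,
$$\frac d{dt}\langle u,H\rangle=\sum_i|q_i|\mu_i\ge S\rho\,v(J_H)^{1/S},\qquad\frac d{dt}\langle u,F\rangle\le S\kappa e^{\delta}v(J_H)^{1/S}.$$
The total increase of $\langle u,H\rangle$ is at least some $c_1>0$ that does not depend on $F$. The increases of $\langle u,H\rangle$ and $\langle u,F\rangle$ differ by at most $2\sqrt S\delta$. When $\kappa e^\delta<\rho$, this gives
$$(1-\kappa e^\delta/\rho)\,c_1\le2\sqrt S\,\delta,$$
which fails once $\delta+\gamma$ is small. ∎

### A.7 Proof of Theorem 4: Smooth Oscillations

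Let $g$ be a positive definite matrix, with leading $j\times j$ block $g_{[j]}$. Define
$$c_j(g)=\log\big(g_{jj}\,(g_{[j]}^{-1})_{jj}\big)\ge0 .$$
Then $1-e^{-c_j}$ is the squared cosine of the angle, measured by $g$, between $e_j$ and $\operatorname{span}(e_1,\dots,e_{j-1})$. In particular, if $c_j(A^TA)\le\epsilon$ for all $j\ge2$, then $\|C(A)-I\|_2\le S\sqrt\epsilon$.

The quantity $c_j$ is unchanged by $g\mapsto M^TgM$ whenever the invertible matrix $M$ preserves both that span and the line through $e_j$. Consequently,
$$\text{if }M=\operatorname{diag}(M',I)\text{ with }M'\in GL(j),\text{ then }c_k(M^TgM)=c_k(g)\text{ for all }k>j.\tag{7}$$

For a field of matrices $g$, write $\Psi^*g=J_\Psi^T(g\circ\Psi)J_\Psi$. We will prove the following statement, for any open set $U\subset\mathbb R^S$. Call a homeomorphism of $\mathbb R^S$ *$\epsilon$-small* if it is the identity outside a compact subset of $U$, moves points by at most $\epsilon$, and has $|\log\det|\le\epsilon$ for all its slopes.

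**Proposition 3.** *Let $g$ be a continuous field of positive definite matrices on $\mathbb R^S$ that is diagonal outside a compact subset of $U$. For every $\epsilon>0$ there are an $\epsilon$-small smooth diffeomorphism $\Psi$ and an $\epsilon$-small CPA homeomorphism $\Gamma$ such that, at every point and for every slope,*
$$c_j(\Psi^*g)\le\epsilon\quad(j\ge3),\qquad c_j((\Psi\circ\Gamma)^*g)\le\epsilon\quad(j\ge2).$$

We construct $\Psi$ here and $\Gamma$ in A.8. The main tool is a loop of volume-preserving shears that averages to the identity and lowers $c_j$ at *every* point of the loop.

Let $d(g,g')$ be the least $r\ge0$ with $e^{-r}g\preceq g'\preceq e^rg$. This is a metric, and it is invariant under $g\mapsto M^TgM$.

**Lemma 2.** *Fix $j\ge3$ and $\tau>0$. There are $r,t_0,K>0$ with the following property. For every positive definite $j\times j$ matrix $g_0$ with $c_j(g_0)=\tau$, there are $\xi\in\mathbb R^j$ and continuous maps $\eta(g),\zeta(g)\in\xi^\perp$, defined for $d(g,g_0)<3r$, such that for all $0\le t\le t_0$ and all $\theta$ the shear*
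$$T=I+\big(t\cos\theta\;\eta(g)+t^2\cos2\theta\;\zeta(g)\big)\xi^T$$
*satisfies*
$$c_j(T^TgT)\le c_j(g)-t^2/2,\qquad d(T^TgT,g)\le Kt .$$

*Proof.* The group $GL(j-1)\times GL(1)$ brings every matrix with $c_j=\tau$ to the normal form
$$I+\sqrt{1-e^{-\tau}}\,(e_1e_j^T+e_je_1^T).\tag{8}$$
This group preserves $c_j$ and $d$, and it conjugates shears to shears. It is therefore enough to treat one matrix $g_0$.

Write $g_0=M^TM$, and put $X=Me_j$ and $Y=M^{-T}e_j$. Then $\langle X,Y\rangle=1$ and $\|X\|^2\|Y\|^2=e^\tau$. Choose $0<\alpha<\beta$ and $\rho>0$ with
$$\alpha^2+\beta^2+\rho^2=1,\qquad1-(\beta-\alpha)^2=e^{-\tau/2},\qquad\beta^2>\tfrac12 .$$
To find them, first solve the two equations with $\rho=0$. Then decrease $\alpha$ and $\beta$ by the same small amount.

The unit vectors $(\alpha,\beta,\rho,0,\dots)$ and $(\beta,\alpha,\rho,0,\dots)$ have inner product $e^{-\tau/2}$. Multiplying $M$ on the left by an orthogonal matrix, we may assume that they equal $X/\|X\|$ and $Y/\|Y\|$. This is where $j\ge3$ is used.

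Set $\xi=M^Te_1$, $\eta_0=M^{-1}e_2$ and $\zeta_0=M^{-1}e_3$, so that $\eta_0,\zeta_0\in\xi^\perp$. For $u\in\xi^\perp$, define
$$f_g(u)=c_j\big((I+u\xi^T)^Tg\,(I+u\xi^T)\big).$$
The shear with $u=y\eta_0+y'\zeta_0$ replaces $X$ by $X+X_1(ye_2+y'e_3)$ and $Y$ by $Y-(yY_2+y'Y_3)e_1$. Hence
$$\begin{aligned}f_{g_0}(u)=\tau&+\log\big(1+2\alpha\beta y+2\alpha\rho y'+\alpha^2(y^2+y'^2)\big)\\&+\log\big(1-2\beta(\alpha y+\rho y')+(\alpha y+\rho y')^2\big).\end{aligned}$$
Its derivatives at the origin satisfy
$$Df_{g_0}(\eta_0)=0,\qquad D^2f_{g_0}(\eta_0,\eta_0)=4\alpha^2(1-2\beta^2)<0,\qquad Df_{g_0}(\zeta_0)=2\rho(\alpha-\beta)\ne0 .$$

For $g$ near $g_0$, put $\zeta=\zeta_0/Df_g(\zeta_0)$. Let $\eta$ be the positive multiple of $\eta_0-Df_g(\eta_0)\zeta$ for which $D^2f_g(\eta,\eta)=-4$. Then $Df_g(\eta)=0$ and $Df_g(\zeta)=1$. Taylor's formula gives, uniformly in $\theta$ and in $g$ near $g_0$,
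$$c_j(T^TgT)=c_j(g)+t^2\cos2\theta-2t^2\cos^2\theta+O(t^3)=c_j(g)-t^2+O(t^3).$$
The bound on $d$ follows from $T=I+O(t)$. ∎

**Realizing a loop.** Let $V,W:\mathbb R^S\to\xi^\perp$ be continuous, with compact support in $U$, and let
$$T(z,\theta)=I+(V(z)\cos\theta+W(z)\cos2\theta)\xi^T.$$
Approximate $V$ and $W$ uniformly by smooth maps $\tilde V,\tilde W$ of the same kind, and set
$$\psi(z)=z+\frac1N\tilde V(z)\sin(N\xi^Tz)+\frac1{2N}\tilde W(z)\sin(2N\xi^Tz).$$
For large $N$, the map $\psi$ is uniformly close to the identity. Its Jacobian is uniformly close to $T(z,N\xi^Tz)$, which has determinant one. So $\psi$ is a proper local diffeomorphism of $\mathbb R^S$, and hence a diffeomorphism.

Thus, for any continuous field $g$ and any $\epsilon'>0$, we obtain an $\epsilon'$-small $\psi$ such that $\psi^*g(z)$ is within $\epsilon'$ of $T^Tg(z)T$ at every $z$. We call this operation a *corrugation*.

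**Lowering the maximum of $c_j$.** Fix $j\ge3$ and $\tau>0$. We claim that there is $b=b(\tau)>0$ such that finitely many corrugations turn any field as in Proposition 3 with $\max c_j<\tau+b$ into one with $\max c_j<\tau-b$.

With the constants of Lemma 2, fix $0<t\le t_0$ such that $2^SKt<r$. Choose $b<\min(\tau/2,\,t^2/8)$ so small that every $j\times j$ matrix with $|c_j-\tau|\le2b$ is within distance $r$ of the level set $\{c_j=\tau\}$. This is possible because (8) is continuous in $\tau$.

The set $E=\{z:c_j(g(z))\ge\tau-2b\}$ is a compact subset of $U$. Cover it by finitely many cubes of a fine grid, each meeting $E$. Take cutoffs $0\le\chi_k\le1$ that equal one on the $k$-th cube and are supported in a slight enlargement of it. If the grid is fine enough, then:

- the supports lie in $U$, and each point belongs to at most $2^S$ of them;
- on the $k$-th support, $g_{[j]}$ is within $2r$ of a fixed matrix $g_k$ with $c_j(g_k)=\tau$.

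For $k=1,2,\dots$ in turn, perform the corrugation with $V=t\chi_k\eta$ and $W=t^2\chi_k^2\zeta$. Here $\xi,\eta,\zeta$ come from Lemma 2 for $g_k$. They are evaluated at the leading block of the *current* field and padded with zeros.

The number of corrugations is now fixed, so their total approximation error can be made as small as we wish. Up to this error, the block $g_{[j]}(z)$ moves by at most $2^SKt<r$ in all, so Lemma 2 remains applicable throughout. Up to the same error, $c_j$ never increases, and at each point of $E$ it drops at least once by $t^2/2>4b$. This proves the claim.

**Construction of $\Psi$.** Fix $\epsilon''>0$. Finitely many of the intervals $(\tau-b(\tau),\tau+b(\tau))$ cover $[\epsilon'',\max c_j]$. While the maximum lies in one of them, apply the claim. No interval is used twice, so after finitely many steps $\max c_j<\epsilon''$.

Do this for $j=S,S-1,\dots,3$, in that order. By (7), later corrugations change the quantities already treated by arbitrarily small amounts. Displacements and log-determinants add under composition. With $\epsilon''$ and all approximation errors small enough, the composite $\Psi$ is $\epsilon$-small and satisfies $c_j(\Psi^*g)\le\epsilon/2$ for all $j\ge3$.

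### A.8 Proof of Theorem 4: The Last Pair of Columns

Rename $\Psi^*g$ as $g$. We work in a large cube whose interior contains the compact set outside which $g$ is diagonal.

For $\sigma=\pm1$, put $\xi=e_1+\sigma e_2$, $\eta=e_1-\sigma e_2$ and $T_y=I+y\,\eta\xi^T$. Then $\det T_y=1$, and by (7) the shear $T_y$ does not change $c_3,\dots,c_S$. Expanding gives
$$\sigma\,(T_y^TgT_y)_{12}=\sigma g_{12}+(g_{11}-g_{22})\,y+(\eta^Tg\eta)\,y^2.\tag{9}$$
On the open set $U_\sigma=\{\sigma g_{12}<0\}$, this quadratic has roots $y_+>0>-y_-$. At either root, $c_2(T_y^TgT_y)=0$.

Extend $y_\pm$ to continuous nonnegative functions by replacing $\sigma g_{12}$ with $\min(\sigma g_{12},0)$ as the constant term of (9). Outside $U_\sigma$, at least one of them vanishes. Fix a small $b>0$, and choose smooth functions $u_\pm$ with
$$y_\pm-3b\le u_\pm\le y_\pm-b .$$

Triangulate by the barycentric subdivision of the cubical grid of side $1/N$, and let $\mathcal I$ denote piecewise affine interpolation. Every simplex lies in one slab $k/N\le\xi^Tz\le(k+1)/N$. On that slab, define
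$$\psi_\sigma=\max\Big(0,\ \min\Big(\mathcal I\big[u_+\cdot(\xi^Tz-\tfrac kN)\big],\ \mathcal I\big[u_-\cdot(\tfrac{k+1}N-\xi^Tz)\big]\Big)\Big).$$
This function vanishes on both walls of the slab, so the pieces join into a CPA function of size $O(1/N)$. The interpolated functions have $C^2$ norms bounded independently of $k$ and $N$, and the simplices have a fixed shape. Hence every slope of $\psi_\sigma$ at $z$ equals $y\,\xi^T+O(1/N)$, with $y\in\{u_+(z),-u_-(z),0\}$.

For large $N$, two facts hold on every simplex.

1. If the simplex is not contained in $U_\sigma$, then one of $u_\pm$ is at most $-b$ at some point of it, and hence negative on all of it. So $\psi_\sigma=0$ there.
2. If both $u_\pm$ are positive on the simplex, then both interpolants are positive in its interior, so the zero branch is not used. Otherwise one of $y_\pm$ is at most $4b$ on the whole simplex.

By the second fact, at each point of $U_\sigma$ every value of $y$ that occurs is within $4b$ of a root of (9).

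Let $\Gamma_\sigma(z)=z+\psi_\sigma(z)\eta$. Since $\xi^T\eta=0$, the derivative of $\psi_\sigma$ along $\eta$ is $O(1/N)$. So $\Gamma_\sigma$ is an increasing bijection of each line parallel to $\eta$, and it is a CPA homeomorphism. By the first fact, it is the identity outside a compact subset of $U_\sigma$.

The sets $U_{+1}$ and $U_{-1}$ are disjoint. Put $\Gamma=\Gamma_{+1}\circ\Gamma_{-1}$. At a point of $U_\sigma$, each slope of $\Gamma$ is $T_y+O(1/N)$, with $y$ within $4b$ of a root. At every other point, the slope is $I$ and $g_{12}=0$. Choose $b$ small and then $N$ large. By uniform continuity, $\Gamma$ is $\epsilon$-small and $c_j(\Gamma^*g)\le\epsilon$ for all $j\ge2$. This proves Proposition 3. ∎

### A.9 Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Extend $H$ to a $C^1$ embedding of a slightly larger cube. Choose a continuous positive definite field $g$ that equals $J_H^TJ_H$ near $\mathcal Z$ and equals $I$ far away. Apply Proposition 3 with $U=\mathbb R^S$ and $\epsilon$ small. Then $H\circ\Psi$, restricted to $\mathcal Z$, satisfies (b).

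For (a), let $\tilde H$ be the piecewise affine interpolant of $H\circ\Psi$ on a fine regular triangulation of a cube slightly larger than $\mathcal Z$ and containing $\Gamma(\mathcal Z)$. As the mesh tends to zero, the slopes of $\tilde H$ converge uniformly to the Jacobian of $H\circ\Psi$. So the Lipschitz constant of the difference of the two maps tends to zero. Since $H\circ\Psi$ is bi-Lipschitz, $\tilde H$ is eventually injective.

Thus $F=\tilde H\circ\Gamma$ is a CPA generator. Its values and slopes are arbitrarily close to those of $H\circ\Psi\circ\Gamma$. By Proposition 3, for $\epsilon$ small enough it is $\delta$-orthogonal and $\delta$-imitates $H$. ∎

**Corollary 1.** Extend $\phi$ by the identity, and apply Proposition 3 with $g=J_\phi^T\Lambda^2J_\phi$ and $U=(0,1)^S$. Let $\tilde\phi$ be a fine piecewise affine interpolant of $\phi\circ\Psi$ on $\mathcal Z$. As above, it is injective. It maps $\mathcal Z$ into itself by convexity and fixes the boundary, so it is also onto.

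Put $\Theta=\tilde\phi\circ\Gamma$ and $F=G\circ\Theta$. Then $F$ has the same image as $G$. Its slopes have Gram matrices $J_\Theta^T\Lambda^2J_\Theta$, and the density ratio $p_F/p_G$ at $F(z)$ is $1/|\det J_\Theta(z)|$. Since $\det J_\phi=1$, all three conclusions follow from Proposition 3 once $\epsilon$ and the mesh are small enough. ∎
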